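\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Lsig}{\tilde{L}}

\title{A Short Proof of the Adaptive Rate for Smooth Non-Stationary Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $K$-armed bandits whose gaps are $(\beta,\lambda)$-H\"older functions of time over $T$ rounds.
The main theorem of \citet{suk24} bounds the regret rate attached to the \emph{significant phases} of such an environment by the smooth minimax rate, which can therefore be attained without knowing $\beta$ or $\lambda$.
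The original proof sorts the phases by length, merges the short ones, and counts three families of intervals separately.

We prove the theorem, for all values of the parameters, by examining a single phase: the shortest one.
The resulting bound is also sharper.
Its constants are explicit, and the factor $\sqrt{\beta+1}$ of the original disappears as soon as $T>\lfloor\beta\rfloor K$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a non-stationary multi-armed bandit, a learner pulls one of $K$ arms in each of $T$ rounds, sees only the reward of that arm, and competes with a best arm which may change from round to round (see \citealp{lattimore} for background).
In the \emph{smooth} model of \citet{suk24}, the gap between each arm and the best arm is a H\"older function of time, with exponent $\beta$ and coefficient $\lambda$.
Suk showed that the minimax regret is $\min\{\sqrt{KT}+\Gamma,\,T\}$, up to logarithms and factors depending on $\beta$, where
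\begin{equation}\label{eq:rate}
  \Gamma \doteq T^{\frac{\beta+1}{2\beta+1}}\cdot\lambda^{\frac{1}{2\beta+1}}\cdot K^{\frac{\beta}{2\beta+1}}.
\end{equation}

The main result of that paper, its Theorem~2, supplies the upper bound.
Any environment divides into \emph{significant phases}, say of lengths $\ell_0,\ell_1,\ldots$, and the \textsf{META} algorithm of \citet{suk22} has regret at most $\sum_i\sqrt{K\ell_i}$, up to logarithms, with no knowledge of the environment.
The theorem says that in a smooth environment this sum is at most $C_0\sqrt{\beta+1}\,(\sqrt{KT}+\Gamma)$, for a universal constant $C_0$.

Suk's proof rests on an idea which we keep.
Among more than $\lfloor\beta\rfloor K$ consecutive rounds, some arm is optimal $\lfloor\beta\rfloor+1$ times, and Rolle's theorem then forces its gap to be small.
A phase, however, cannot end until every arm has had a large gap.
The complications come from phases with too few rounds for this pigeonhole step.
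Suk merges these into \emph{pseudo phases}, divides those into \emph{filled} and \emph{unfilled} ones, and extends the unfilled ones into neighboring long phases, keeping the extensions disjoint so that they can be counted.

Our observation is that nothing has to be counted.
The sum is controlled by the shortest completed phase, and the zeros of the gap need not lie inside that phase.
We may take them from any surrounding window with more than $\lfloor\beta\rfloor K$ rounds, however it cuts across other phases.
Widening the phase to such a window costs a factor $(\lfloor\beta\rfloor+1)^\beta$, and the factorial in the classical interpolation remainder pays for it.

\subsection{Further Discussion on Related Works}

\paragraph*{Smooth Non-Stationary Bandits.}
Earlier upper bounds placed the smoothness assumption on the rewards and required it to be known.
They cover $\beta=1$ \citep{slivkins}, $\beta\le1$ \citep{manegueu}, and $\beta\in\{1,2\}$ \citep{jia}.
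To our knowledge, Appendix~B of \citet{suk24} is the only previous proof of the adaptive bound for all $\beta$.
Besides the pairing of the pigeonhole principle with Rolle's theorem, we take from it the averaging step which finds a large gap for each arm in each completed phase.
Both are proved again here.

\paragraph*{Significant Shifts with a Continuum of Arms.}
\citet{nguyen} extended significant shifts to Lipschitz bandits, and \citet{akhtar} recently studied H\"older gaps in that setting.
The latter work also proceeds through a lower bound on the length of every completed phase, obtained from one zero of a gap and its nonnegativity at the adjacent rounds.
That argument gives the optimal rate for $\beta\le2$, but its rate does not improve for $\beta>2$.

\paragraph*{Polynomial Interpolation.}
Our one analytic step, Lemma~\ref{lem:zeros}, is the textbook argument for Cauchy's interpolation remainder \citep[Chapter~3]{davis}, with a H\"older condition in place of one more derivative.
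We claim no novelty for it, and include its proof.

\subsection{Contributions}

\begin{enumerate}
\item We give a short proof of Theorem~2 of \citet{suk24} for all $K,T,\beta,\lambda$, with $C_0=6$ (Theorem~\ref{thm:main}).
It uses no outside result other than Rolle's theorem.
Table~\ref{table} compares the two proofs.
\item Remark~2 of \citet{suk24} asks whether the factor $\sqrt{\beta+1}$ can be improved.
The same proof shows that the factor is never needed on $\Gamma$, and is not needed at all when $T>\lfloor\beta\rfloor K$.
If every horizon is allowed, it must stay on $\sqrt{KT}$ (Remark~\ref{rmk:sharp}).
\end{enumerate}
We do not revisit the lower bound or the gap-dependent results of \citet{suk24}.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & \citet{suk24} & This work\\
\hline
Intervals analyzed & long phases; filled and unfilled pseudo phases & one window around one phase\\
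\hline
Calculus & Rolle, iterated mean value theorem, Taylor & Rolle\\
\hline
Bound for all $T$ & $C_0\sqrt{\beta+1}\,(\sqrt{KT}+\Gamma)$ & $3\sqrt{(\beta+1)KT}+6\Gamma$\\
\hline
Bound for $T>\lfloor\beta\rfloor K$ & $C_0\sqrt{\beta+1}\,(\sqrt{KT}+\Gamma)$ & $\sqrt{KT}+6\Gamma$\\
\hline
\end{tabular}
\caption{The two proofs, and the bounds they give on $\sum_i\sqrt{K\ell_i}$.}\label{table}
\end{table}

\section{Problem Setup}

\subsection{Preliminaries and Notation}

Reward distributions on $[0,1]$ are fixed in advance for all rounds $t\in[T]$ and arms $a\in[K]$, with means $\mu_t(a)$.
The \emph{gap} of arm $a$ at round $t$ is $\delta_t(a)\doteq\max_{a'}\mu_t(a')-\mu_t(a)$.
An algorithm $\pi$ which pulls arm $\pi_t$ at round $t$ has \emph{dynamic regret}
\[
  R(\pi,T)\doteq\mathbb{E}\left[\sum_{t=1}^T\delta_t(\pi_t)\right].
\]
Note that gaps lie in $[0,1]$, and that in each round some arm has gap zero.

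\subsection{Smooth Non-Stationary Bandits}

The definitions are those of \citet{suk24}.
Throughout, $\beta,\lambda>0$ and $m\doteq\lfloor\beta\rfloor$.

\begin{definition}[H\"older Function]
A function $f:[0,1]\to\mathbb{R}$ is $(\beta,\lambda)$-H\"older if it has $m$ derivatives and
$|f^{(m)}(x)-f^{(m)}(y)|\le\lambda|x-y|^{\beta-m}$ for all $x\ne y$ in $[0,1]$, where $f^{(0)}\doteq f$.
\end{definition}

\begin{definition}[H\"older Gap Environment]\label{defn:env}
An environment is $(\beta,\lambda)$-H\"older if each arm $a$ has a $(\beta,\lambda)$-H\"older function $f_a$ with $f_a(t/T)=\delta_t(a)$ for all $t\in[T]$.
\end{definition}

The proof uses only that the integer $m$ satisfies $m\le\beta\le m+1$.
It therefore also covers the convention $m=\lceil\beta\rceil-1$ of \citet{tsybakov}.

\section{Dynamic Regret Upper Bound}

Arm $a$ incurs \textbf{significant regret} on an interval of rounds $[s_1,s_2]$, with $s_1<s_2$, if
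\begin{equation}\label{eq:sig}
  \sum_{t=s_1}^{s_2}\delta_t(a)\ge\sqrt{K\cdot(s_2-s_1+1)}.
\end{equation}
This is the threshold of \citet{suk24}, whereas \citet{suk22} use $\sqrt{K\cdot(s_2-s_1)}$.
Everything below holds with either threshold.

\begin{definition}[Significant Shifts]\label{defn:shift}
Set $\tau_0\doteq1$.
Given $\tau_i$, let $\tau_{i+1}$ be the smallest round $\tau\in(\tau_i,T]$ such that each arm incurs significant regret on some subinterval of $[\tau_i,\tau]$.
If there is no such round, set $\Lsig\doteq i$ and $\tau_{\Lsig+1}\doteq T+1$, and stop.
The intervals $[\tau_i,\tau_{i+1})$ are the \textbf{significant phases}, and those with $i<\Lsig$ are \textbf{completed}.
\end{definition}

\begin{theorem}[Proof in Appendix~\ref{app:proof}]\label{thm:main}
In every $(\beta,\lambda)$-H\"older environment, with $\Gamma$ as in \eqref{eq:rate},
\begin{equation}\label{eq:main}
  \sum_{i=0}^{\Lsig}\sqrt{K\cdot(\tau_{i+1}-\tau_i)}\;\le\;\sqrt{KT}+
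  \begin{cases}
    6\,\Gamma & \text{if } T>mK,\\
    2\sqrt{mKT} & \text{if } T\le mK.
  \end{cases}
\end{equation}
In particular, the sum is always at most $3\sqrt{(\beta+1)KT}+6\Gamma\le6\sqrt{\beta+1}\,(\sqrt{KT}+\Gamma)$.
\end{theorem}

The last bound is Theorem~2 of \citet{suk24}.
Since regret never exceeds $T$, the first case of \eqref{eq:main} gives the following.

\begin{corollary}\label{cor:regret}
Suppose that an algorithm $\pi$ satisfies $R(\pi,T)\le A\sum_{i=0}^{\Lsig}\sqrt{K(\tau_{i+1}-\tau_i)}$ in every environment.
Then, for all $\beta,\lambda>0$ and every $(\beta,\lambda)$-H\"older environment,
\[
  R(\pi,T)\le A\cdot\bigl(\sqrt{KT}+6\Gamma\bigr)+\min\{T,\beta K\}.
\]
\end{corollary}

Theorem~1 of \citet{suk22} states that \textsf{META}, which is given neither $\beta$ nor $\lambda$, satisfies the hypothesis with $A=O(\log^3T)$.
\citet{suk24} quotes this guarantee with $A=O(\log K\log^2T)$.
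Substituting that value and using $\min\{T,\beta K\}\le\sqrt{\beta KT}$ recovers Corollary~3 there.

\begin{remark}[Every Completed Phase is Long]
When $T>mK$, inequality \eqref{eq:final} below says that every completed phase has length at least
$(2e)^{-2}\,T^{\frac{2\beta}{2\beta+1}}\lambda^{-\frac{2}{2\beta+1}}K^{\frac{1}{2\beta+1}}$.
\citet{suk24} offers a bound of this order as the intuition for the theorem, and proves it for long phases and for certain unions of phases.
\end{remark}

\begin{remark}[Short Horizons Need $\sqrt{\beta+1}$]\label{rmk:sharp}
The interpolation argument in Remark~2 of \citet{suk24} can be made quantitative.
Let $K=2$ and $T=m+1$, let the best arm switch every two rounds, and give the other arm gap $1$.
Both gap sequences are interpolated by polynomials of degree at most $m$, so the environment is $(\beta,\lambda)$-H\"older for every $\lambda>0$.
Any five consecutive rounds contain, for each arm, two consecutive rounds of gap $1$, on which \eqref{eq:sig} holds.
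Hence every phase has length at most $4$, and the sum in \eqref{eq:main} is at least $T/\sqrt2=\frac12\sqrt{(m+1)KT}$, while $\Gamma\to0$ as $\lambda\to0$.
\end{remark}

\begin{thebibliography}{10}

\bibitem[Akhtar et~al.(2026)]{akhtar}
F.~Akhtar, M.~Roy, and S.~Gujar.
Adaptive continuum-armed bandits under H\"older gap drift.
arXiv:2612.11488, 2026.

\bibitem[Davis(1963)]{davis}
P.~J. Davis.
\emph{Interpolation and Approximation}.
Blaisdell, 1963.

\bibitem[Jia et~al.(2023)]{jia}
S.~Jia, Q.~Xie, N.~Kallus, and P.~I. Frazier.
Smooth non-stationary bandits.
In \emph{International Conference on Machine Learning}, PMLR 202:14930--14944, 2023.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore}
T.~Lattimore and C.~Szepesv\'ari.
\emph{Bandit Algorithms}.
Cambridge University Press, 2020.

\bibitem[Manegueu et~al.(2021)]{manegueu}
A.~G. Manegueu, A.~Carpentier, and Y.~Yu.
Generalized non-stationary bandits.
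arXiv:2102.00725, 2021.

\bibitem[Nguyen et~al.(2025)]{nguyen}
N.~Nguyen, S.~Gaucher, and C.~Vernade.
Non-stationary Lipschitz bandits.
arXiv:2505.18871, 2025.

\bibitem[Slivkins(2014)]{slivkins}
A.~Slivkins.
Contextual bandits with similarity information.
\emph{Journal of Machine Learning Research}, 15:2533--2568, 2014.

\bibitem[Suk(2024)]{suk24}
J.~Suk.
Adaptive smooth non-stationary bandits.
arXiv:2407.08654, 2024.
Statement numbers refer to the arXiv version.

\bibitem[Suk and Kpotufe(2022)]{suk22}
J.~Suk and S.~Kpotufe.
Tracking most significant arm switches in bandits.
In \emph{Conference on Learning Theory}, PMLR 178, 2022. arXiv:2112.13838.

\bibitem[Tsybakov(2009)]{tsybakov}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}.
Springer, 2009.

\end{thebibliography}

\appendix

\section{Proof of Dynamic Regret Upper Bound (Theorem~\ref{thm:main})}\label{app:proof}

\paragraph*{Overview of Argument.}
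The shortest completed phase determines a level $\varepsilon$ which controls the whole sum.
Every gap reaches $\varepsilon$ during that phase, but some gap has $m+1$ zeros nearby, so $\varepsilon$ must be small.

\paragraph*{Reducing to the Shortest Phase.}
If $\Lsig=0$, the sum equals $\sqrt{KT}$.
Otherwise, let $[\tau_j,\tau_{j+1})$ be a shortest completed phase, and set
\[
  \ell\doteq\tau_{j+1}-\tau_j,\qquad\varepsilon\doteq\tfrac12\sqrt{K/\ell}.
\]
A completed phase of length $n\ge\ell$ contributes $\sqrt{Kn}=n\sqrt{K/n}\le2\varepsilon n$ to the sum, and the last phase contributes at most $\sqrt{KT}$.
Thus,
\begin{equation}\label{eq:reduce}
  \sum_{i=0}^{\Lsig}\sqrt{K\cdot(\tau_{i+1}-\tau_i)}\le\sqrt{KT}+2\varepsilon T.
\end{equation}

\paragraph*{Every Gap Reaches $\varepsilon$.}
By Definition~\ref{defn:shift}, each arm incurs significant regret on some $[s,s+d]\subseteq[\tau_j,\tau_{j+1}]$ with $1\le d\le\ell$.
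With either threshold, its average gap over these rounds is at least $\sqrt{Kd}/(d+1)\ge\frac12\sqrt{K/d}\ge\varepsilon$.
Therefore,
\begin{equation}\label{eq:large}
  \forall a\in[K]:\quad\max_{\tau_j\le t\le\tau_{j+1}}\delta_t(a)\ge\varepsilon.
\end{equation}
In particular, $\varepsilon\le1$.
If $T\le mK$, then $2\varepsilon T\le2T\le2\sqrt{mKT}$, which is the second case of \eqref{eq:main}.

\paragraph*{Some Gap Stays Small.}
Now suppose $T>mK$.
Then we can enlarge $[\tau_j,\tau_{j+1}]$ to an interval of rounds $[u,v]\subseteq[1,T]$ with
\[
  v-u=\max\{\ell,mK\}\le(m+1)K/\varepsilon^2,
\]
where the inequality uses $\ell=K/(4\varepsilon^2)$ and $\varepsilon\le1$.
This interval has more than $mK$ rounds, so some arm $a$ is optimal in $m+1$ of them.
Its function $f_a$ (Definition~\ref{defn:env}) then has $m+1$ distinct zeros in $[u/T,v/T]$.
By \eqref{eq:large} and Lemma~\ref{lem:zeros},
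\[
  \varepsilon\;\le\;\frac{\lambda}{m!}\left(\frac{(m+1)K}{\varepsilon^2T}\right)^{\beta}
  \;\le\;e^{2\beta+1}\,\lambda\left(\frac{K}{\varepsilon^2T}\right)^{\beta},
\]
since $\frac{(m+1)^\beta}{m!}\le(m+1)\cdot\frac{(m+1)^m}{m!}\le e^m\cdot e^{m+1}\le e^{2\beta+1}$.
Solving for $\varepsilon$ gives
\begin{equation}\label{eq:final}
  \varepsilon\le e\cdot\lambda^{\frac1{2\beta+1}}\,(K/T)^{\frac{\beta}{2\beta+1}}=e\,\Gamma/T.
\end{equation}
As $2e<6$, substituting into \eqref{eq:reduce} yields the first case of \eqref{eq:main}.\qed

\section{Auxiliary Lemma}

\begin{lemma}[H\"older Functions with Many Zeros]\label{lem:zeros}
If a $(\beta,\lambda)$-H\"older function $f$ has $m+1$ distinct zeros in an interval $I\subseteq[0,1]$ of length at most $h$, then $|f|\le\lambda h^\beta/m!$ on $I$.
\end{lemma}

\begin{proof}
Call the zeros $x_0,\ldots,x_m$, and fix any other point $x\in I$.
Let $w(y)\doteq\prod_{k=1}^m(y-x_k)$ and $c\doteq f(x)/w(x)$, so that $f-cw$ vanishes at the $m+1$ points $x,x_1,\ldots,x_m$.
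Rolle's theorem, applied $m$ times to each of $f$ and $f-cw$, gives $\xi,\eta\in I$ with $f^{(m)}(\xi)=0$ and $f^{(m)}(\eta)=m!\,c$.
(If $m=0$, then $w\equiv1$, $\xi=x_0$ and $\eta=x$.)
The H\"older condition now gives $m!\,|c|\le\lambda h^{\beta-m}$, and so $|f(x)|=|c|\,|w(x)|\le|c|\,h^m\le\lambda h^\beta/m!$.
\end{proof}

\end{document}
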